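# A Convolution Theorem for the SINR at the LMMSE Estimator Output with Independent Signatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kammoun, Kharouf, Hachem and Najim proved a central limit theorem for the SINR of the LMMSE estimator under a variance profile. They observed that, among i.i.d. chips, PSK chips give the smallest asymptotic variance $\Theta_K^2$. We determine how far this value can be lowered when the users remain independent but the chips of a signature may be arbitrarily dependent.

We assume that the profile is bounded and nondegenerate, that it fixes the covariances and energies of the signatures, and that the usual first order approximation holds for most interferers. Then every limit law of the normalized SINR has a Gaussian convolution factor with an explicit variance $\theta_K^2<\Theta_K^2$. For every such profile, signatures tailored to the user of interest attain this bound.

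On flat fading channels where all users draw from one isotropic law on the unit sphere, the first order assumption is not needed, and random chirps attain the bound. In that same setting, the normalized mean square fluctuation cannot go asymptotically below $\Theta_K^2$.

**Index Terms.** CDMA, Central Limit Theorem, Convolution Theorem, LMMSE, Mutually Unbiased Bases, Random Matrix Theory, Welch Bound.

## I. Introduction

Suppose that $K+1$ users share $N$ signal dimensions, and that the receiver observes
$$r=\sum_{k=0}^K s_ky_k+n .$$
The symbols $s_k$ are uncorrelated with unit power, the noise is white with variance $\rho>0$, and the signatures $y_k\in\mathbb C^N$ are known. The Linear Minimum Mean Squared Error (LMMSE) estimate of $s_0$ has Signal to Interference plus Noise Ratio (SINR)
$$\beta_K=y_0^*Qy_0,\qquad Q=\Big(\rho I+\sum_{k=1}^Ky_ky_k^*\Big)^{-1}.$$

In [1], the entries of $y_k$ are $\sigma_{nk}W_{nk}/\sqrt K$ with i.i.d. chips $W_{nk}$. It is shown there that $\sqrt K(\beta_K-\bar\beta_K)$ is asymptotically Gaussian for a deterministic $\bar\beta_K$. According to [1, Remark 3], the variance is smallest when $|W_{nk}|=1$. Call this smallest value $\Theta_K^2$.

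Independence between users expresses a lack of coordination. Independence between the chips of one user is only a design choice. We therefore ask how small the fluctuations can be once that choice is given up.

In the notation of Section III, the PSK variance is a series of nonnegative terms,
$$\Theta_K^2=\langle g,g\rangle+\langle g,Mg\rangle+\langle g,M^2g\rangle+\cdots .$$
Our answer is that the first term can be removed, and nothing more. Write $\theta_K^2$ for the sum of the other terms.

- **Converse (Theorem 1).** Suppose the signatures have the prescribed covariances and energies, and obey the first order approximation. Then every limit law of the centered SINR at scale $K^{-1/2}$ has a Gaussian factor of variance $\lim\theta_K^2$.
- **Achievability (Theorem 2).** For every bounded nondegenerate profile, some signatures designed around $y_0$ have exactly this Gaussian limit. On flat fading channels, one codebook of chirps shared by all users does the same.
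- **Mean square bound (Theorem 3).** For a shared isotropic codebook on flat fading channels, $K\operatorname{Var}\beta_K\ge\Theta_K^2-o(1)$.

### Applicative contexts

General profiles describe MC-CDMA with constant modulus chips on frequency selective channels. The shared codebook model describes CDMA on flat fading channels when each user picks its sequence at random. In both cases, the limit law determines the margin between the median SINR and the outage SINR.

### About the literature

The first order analysis goes back to [2]. Central limit theorems for the SINR with i.i.d. chips are given in [3], [4] and [1]. Related theorems for quadratic forms of the resolvent cover independent components [6], [7] and elliptical columns [8].

For dependent coordinates, the Marchenko–Pastur law holds when quadratic forms concentrate [9], and for vectors drawn from many mutually unbiased bases [10]. Under optimal concentration of quadratic forms, the anisotropic laws of [11], [12] bound the fluctuations of resolvent forms from above by $K^{-1/2+o(1)}$. General methods for bounding the order of fluctuations from below are developed in [13].

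We know of no earlier lower bound with a sharp constant over signatures with dependent chips. Nor do we know of an earlier ensemble shown to improve on the constant of [1].

### Principle of the approach

The converse cannot rely on fourth moments of the scaled correlations, because they may be unbounded. We show that tightness of the normalized SINR forces the influences of the individual interferers to be uniformly integrable. We then split off a truncated martingale as a Gaussian factor. Its variance is bounded below by two nonnegative quadratic forms, one of which is at least $\theta_K^2$.

The form of Theorem 1 is borrowed from Hájek's convolution theorem [14]. The variance identities come from the Hoeffding decomposition, as in [15], [16]. Theorem 3 uses a weighted version of Welch's argument [17]. The chirps are classical [18], [19].

### Paper organization

Section II presents the model and the first order facts. Section III states the results and Section IV evaluates them numerically. Sections V and VI contain the proofs of the theorems. The lemmas are proved in the Appendix.

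### Notations

The limit $K\to\infty$ is taken with $\rho$ fixed and $N/K$ bounded away from $0$ and $\infty$. All laws may depend on $K$. The letters $c,C$ denote positive constants independent of $K$, and $\|\cdot\|_F$ is the Frobenius norm. Sums over $k,l$ run over $1,\dots,K$.

The resolvent without the interferers in a set $I$ is $Q_I$. The operator $E_I$ integrates over those interferers only. We write $Q_k$ and $E_k$ when $I=\{k\}$.

## II. First Order Results: The Model and the Deterministic Approximation

Let $D_k=\operatorname{diag}(\sigma_{1k}^2,\dots,\sigma_{Nk}^2)$ for $0\le k\le K$, with $\sigma_{nk}\ge 0$.

**A1.** The $\sigma_{nk}$ are uniformly bounded, and $\liminf K^{-2}\operatorname{tr}\big(D_0\sum_kD_k\big)>0$.

**A2.** The vectors $y_0,\dots,y_K$ are independent, and $Ey_ky_k^*=D_k/K$ for $k\ge1$.

**A3.** For $0\le k\le K$ and every $B$ in the unital algebra generated by $D_0,\dots,D_K$, we have $y_k^*By_k=K^{-1}\operatorname{tr}D_kB$ almost surely.

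Assumption A3 holds for any profile when the chips have modulus one. When all the $D_k$ are scalar matrices, it only fixes $\|y_k\|$. The vector $y_0$ may be deterministic.

Let $T$ be the deterministic equivalent of $Q$ constructed in [5]; see also [1, Theorem 1]. It is a positive diagonal matrix satisfying
$$T=\Big(\rho I+\frac1K\sum_k\kappa_kD_k\Big)^{-1},\qquad \kappa_k=\frac1{1+\bar\eta_k},\qquad\bar\eta_k=\frac1K\operatorname{tr}D_kT. \tag{1}$$
For i.i.d. chips uniform on the circle, the same theorem gives
$$K^{-1}\operatorname{tr}D(Q-T)\to0\quad\text{a.s.} \tag{2}$$
for every bounded deterministic sequence of diagonal matrices $D$.

Put $\bar\beta_K=K^{-1}\operatorname{tr}D_0T$ and $\eta_k=y_k^*Q_ky_k$. Thus $\eta_k$ is the SINR of user $k$ when user $0$ is absent. Our last assumption says that the first order approximation holds for most interferers, with no rate required.

**A4.** $K^{-1}\sum_kE|\eta_k-\bar\eta_k|\to0$.

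### The shared codebook model

In this model $y_k=\sqrt{p_k}\,v_k$, where $v_0,\dots,v_K$ are i.i.d. unit vectors with $Ev_kv_k^*=I/N$. Their law is otherwise arbitrary. The powers $p_k$ are deterministic and bounded, and both $p_0$ and $K^{-1}\sum_kp_k$ are bounded away from zero.

Then A1–A3 hold with $D_k=(K/N)p_kI$. Moreover $T=\tau I$ and $\bar\beta_K=p_0\tau$, where
$$\rho\tau+\frac1N\sum_k\frac{p_k\tau}{1+p_k\tau}=1. \tag{3}$$

**Lemma 1.** *In the shared codebook model,*
$$|E\beta_K-\bar\beta_K|+\max_kE(\eta_k-\bar\eta_k)^2\le C\big(\operatorname{Var}\beta_K+K^{-1}\big).$$

## III. Second Order Results: The Convolution Theorem

Define
$$g_k=\frac1K\operatorname{tr}D_0D_kT^2,\qquad S_{kl}=\frac1{K^2}\operatorname{tr}D_kD_lT^2,\qquad M=S\operatorname{diag}(\kappa_k^2).$$
Equip $\mathbb C^K$ with the inner product $\langle u,v\rangle=K^{-1}\sum_k\kappa_k^2\bar u_kv_k$, and set
$$\Theta_K^2=\langle g,(I-M)^{-1}g\rangle,\qquad\theta_K^2=\langle g,M(I-M)^{-1}g\rangle=\Theta_K^2-\langle g,g\rangle .$$
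Our $M$ is the transpose of the matrix $A$ in [1, Theorem 3]. Hence $\Theta_K^2$ is the variance found there for chips of modulus one.

**Lemma 2.** *Assume A1. For $t\in[0,1]$, the matrix $(I-tM)^{-1}$ has nonnegative entries and row sums at most $C$. For large $K$, we have $c\le\theta_K^2\le\Theta_K^2-c\le C$. The vectors $s_t=(I-tM)^{-1}g$ and $q_t=(I-tM)^{-1}Ms_t$ satisfy*
$$2\int_0^1(1-t)\langle q_t,s_t\rangle\,dt=\theta_K^2. \tag{4}$$

**Theorem 1.** *Assume A1–A4, and let $b_K$ be any real numbers. Suppose that, along a subsequence, $\theta_K^2\to\theta^2$ and $\sqrt K(\beta_K-b_K)$ converges in distribution to a probability law $\nu$. Then*
$$\nu=\mathcal N(0,\theta^2)*\pi$$
*for some probability law $\pi$.*

**Corollary 1.** *In the shared codebook model, Theorem 1 holds without assuming A4.*

Indeed, $\beta_K$ is bounded, so the assumed convergence gives $\operatorname{Var}\beta_K\to0$. Lemma 1 then gives A4 along the subsequence.

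**Remark 1 (Outage margins).** Let $F$ and $\Phi$ be the distribution functions of $\nu$ and $\mathcal N(0,1)$. For $h>0$, the map $p\mapsto\Phi(\Phi^{-1}(p)+h/\theta)$ is concave. Jensen's inequality then gives
$$\Phi^{-1}(F(u+h))-\Phi^{-1}(F(u))\le h/\theta .$$
So any two quantiles of $\nu$ are at least as far apart as those of $\mathcal N(0,\theta^2)$.

We now define the *chirp codebook*. Let $N_0$ be the largest prime not exceeding $N$, and let $(A,B)$ be uniform on $\mathbb F_{N_0}^2$. Put
$$w_n=\exp\big(2\pi i(An^2+Bn)/N_0\big),\qquad 1\le n\le N_0 .$$
The remaining $N-N_0=o(N)$ chips are independent and uniform on the circle. The unit signature is $w/\sqrt N$.

**Theorem 2.**

1. *For every profile satisfying A1, there exist signatures with chips of modulus one and with $y_0$ deterministic which satisfy A2–A4, and for which*
$$K\operatorname{Var}\beta_K-\theta_K^2\to0,\qquad\frac{\sqrt K}{\theta_K}(\beta_K-E\beta_K)\Rightarrow\mathcal N(0,1).$$
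2. *In the shared codebook model with the chirp codebook,*
$$\frac{\sqrt K}{\theta_K}(\beta_K-\bar\beta_K)\Rightarrow\mathcal N(0,1).$$

The signatures in part 1 are designed for one user. We do not know whether a single ensemble can be optimal for all users under a general profile.

**Theorem 3.** *In the shared codebook model,*
$$\liminf\big(K\operatorname{Var}\beta_K-\Theta_K^2\big)\ge0 .$$
*The difference tends to zero for the chirp codebook, and for i.i.d. chips with $|W|=1$ and $EW=EW^2=0$.*

**Remark 2.** For chirps, the variance of the limit law is thus strictly smaller than the limit of the variances. Rare events carry the difference. For prime $N$, one such event is that an interferer picks the same chirp as user $0$, which has probability of order $1/K$.

## IV. Numerical Illustration

In the shared codebook model, $M$ has rank one. Its eigenvector $(p_k)$ has eigenvalue
$$\lambda=\frac1N\sum_k\Big(\frac{p_k\tau}{1+p_k\tau}\Big)^2 .$$
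Therefore
$$\Theta_K^2=\frac KN\,\bar\beta_K^2\,\frac{\lambda}{1-\lambda},\qquad\theta_K^2=\lambda\,\Theta_K^2. \tag{5}$$
Replacing i.i.d. PSK by chirps leaves $\bar\beta_K$ unchanged and multiplies the asymptotic outage margin by $\sqrt\lambda$. The table evaluates (3) and (5) for equal powers and $p_0/\rho=10$ dB.

| $K/N$ | 1/4 | 1/2 | 1 | 2 |
|---|---|---|---|---|
| $\bar\beta_K$ | 7.78 | 5.74 | 2.70 | 0.84 |
| $\theta_K^2/\Theta_K^2$ | 0.20 | 0.36 | 0.53 | 0.42 |
| $\theta_K/\Theta_K$ | 0.44 | 0.60 | 0.73 | 0.65 |

## V. Proof of Theorem 1

### A. Preliminaries

Assume A1–A3. Then $\|Q_I\|\le1/\rho$, $\|y_k\|\le C$ and $0\le\eta_k\le C$. For a vector $v$ not depending on $y_k$,
$$Q=Q_k-\frac{Q_ky_ky_k^*Q_k}{1+\eta_k},\qquad E_k|y_k^*v|^2\le\frac{C\|v\|^2}K. \tag{6}$$
For $J\subset I$, we have $0\le Q_I-Q_J\le Q_I\big(\sum_{j\in I}y_jy_j^*\big)Q_I$. Hence, for bounded $v,w$ not depending on $(y_j)_{j\in I}$,
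$$E_I\|(Q_I-Q_J)v\|^2+E_I|w^*(Q_I-Q_J)v|\le C|I|/K. \tag{7}$$

**Resampling.** Given $t\in[0,1]$, keep each interferer independently with probability $t$, and otherwise replace it by an independent copy. A prime marks quantities computed in this second system.

**Probes.** A *probe* is a random vector $v$ with $\|v\|\le C$ that is independent of the interferers and of all resampling. It is *regular* if the following two conditions hold.

- (R1) $\sum_kE|y_k^*Q_kv|^4\to0$.
- (R2) $\sum_kE|y_k^*Q_kv|^2|\varepsilon_k|\to0$ whenever the $\varepsilon_k$ are uniformly bounded functions of the interferers and the resampling with $K^{-1}\sum_kE|\varepsilon_k|\to0$.

We mainly use two probes. The first is a deterministic vector $x$ satisfying A3 with $k=0$. The second, $\tilde y$, is an independent copy of the signature of a uniformly chosen interferer.

The next lemma shows that large influences force large fluctuations.

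**Lemma 3.** *Let $v$ be a probe and $b$ a real function of $v$. Put $d=|v^*Qv-b|$ and $\delta_k=|y_k^*Q_kv|^2$. For $r,\epsilon>0$ and an integer $1\le J\le K$,*
$$\sum_kE\,\delta_k1_{\{\delta_k>\epsilon\}}\le C\Big[\frac1J+\mathbb P(d>r)+J\Big((Ed^2)^{1/4}+\frac r{\sqrt\epsilon}+\frac1{K\epsilon}\Big)\Big].$$

**Lemma 4.** *Assume A4, and let $v$ be a regular probe.*

1. *Build $Q,Q',Q''$ from triples $(y_k,y_k',y_k'')$ that are independent over $k$, each component having the law of $y_k$. Let $\Psi$, which may depend on $v$, have first and second derivatives bounded in operator norm on bounded sets. Then $E\operatorname{Var}(\Psi(Qv,Q'v,Q''v)\mid v)\to0$. The convergence is uniform over the couplings and over $\Psi$ with given bounds.*
2. *$E|v^*(Q-T)w|\to0$, uniformly over bounded vectors $w=w(v)$.*
3. *Put $g_j(v)=v^*TD_jTv$. Uniformly in $j$ and $t$,*
$$E\big|v^*QD_jQ'v-[(I-tM)^{-1}g(v)]_j\big|\to0 .$$

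**A variance functional.** Let $f=(f_k)$ be a family of real functions of the interferers, with Hoeffding components $f_k^I$. Define
$$V(f)=\frac1K\sum_k\sum_{I\ni k}\frac{E(f_k^I)^2}{|I|}.$$
Put $\partial_k=1-E_k$. The identities $1/n=\int_0^1t^{n-1}dt$ and, for $n\ge2$, $1/n=(n-1)\int_0^1(1-t)t^{n-2}dt$ give
$$V(f)=\int_0^1\frac1K\sum_kE\big[\partial_kf_k\,(\partial_kf_k)'\mid k\text{ kept}\big]dt, \tag{8}$$
$$V(f)=V_1(f)+\int_0^1\frac{1-t}K\sum_{k\ne l}E\big[\partial_k\partial_lf_k\,(\partial_k\partial_lf_k)'\mid k,l\text{ kept}\big]dt, \tag{9}$$
where $V_1(f)=K^{-1}\sum_k\operatorname{Var}E[f_k\mid y_k]\ge0$.

From now on,
$$a_k=\sqrt K\,y_k^*Q_kx,\qquad f_k=\frac{|a_k|^2}{1+\eta_k}.$$
Since $x^*Qx=x^*Q_kx-f_k/K$, we have
$$V(f)=K\operatorname{Var}(x^*Qx). \tag{10}$$

**Truncation.** Fix a smooth $\gamma_1$ with $\gamma_1(r)=r$ on $[0,1]$, $0\le\gamma_1'\le1$, and $\gamma_1'=0$ on $[2,\infty)$. For $L\ge1$, put
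$$\gamma_L(r)=L\gamma_1(r/L),\qquad\Gamma_L(a)=\gamma_L(|a|^2),\qquad\chi(a)=\gamma_L'(|a|^2)\,a,\qquad h_k=\kappa_k\Gamma_L(a_k).$$

**Two positive operators.** Let $\mu_k$ be the law of $y_k$. On the set of pairs $(k,y)$, let $m$ be the measure whose $k$-th slice is $K^{-1}\kappa_k^2\mu_k$. The inner product of $L^2(m)$ extends $\langle\cdot,\cdot\rangle$. Let $P$ be the orthogonal projection onto functions of $k$ alone.

Define $a(y)=\sqrt Ky^*Qx$ and $a'(y)=\sqrt Ky^*Q'x$, together with the kernels
$$\mathcal A(y,z)=K(y^*Qz)\overline{(y^*Q'z)},\qquad\mathcal B(y,z)=K(y^*Qz)(y^*Q'z).$$
Both kernels are Hermitian and nonnegative definite, by the Schur product theorem. By (6) and Cauchy–Schwarz, the integrals of their absolute values over $z$ are at most $C$. So they define operators of norm at most $C$ on $L^1(m)$, $L^2(m)$ and $L^\infty(m)$.

Suppose that A4 holds and that $x$ and $\tilde y$ are regular. Then, uniformly in $t$,
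$$P(a\bar a')-s_t\to0\quad\text{and}\quad\mathcal As_t-q_t\to0\quad\text{in }L^1(\mathbb P\otimes m), \tag{11}$$
and all four functions are bounded.

To see this, note that $P(a\bar a')(k)=x^*Q'D_kQx$ and that $g(x)=g$ by A3. Lemma 4(3) gives the first limit. Next,
$$\mathcal As_t(y)=\frac1K\sum_l\kappa_l^2s_t(l)\,y^*QD_lQ'y,$$
and A3 gives $g_l(y)=KS_{lk}$ for $\mu_k$-almost every $y$. Lemma 4(3) and the symmetry of $(I-tM)^{-1}S$ give the second limit.

The uniform integrability property that we need is
$$\omega(L):=\limsup_K\frac1K\sum_kE|a_k|^21_{\{|a_k|^2>L\}}\longrightarrow0\quad\text{as }L\to\infty. \tag{U}$$
It implies that $x$ is regular, by splitting the sums in (R1) and (R2) at $|a_k|^2=L$. By (6) and (7), it persists when one more interferer is deleted. It also holds for $a$ and $a'$ under $\mathbb P\otimes m$.

**Lemma 5.** *Assume A4, (U), and that $\tilde y$ is regular. Put $\varphi=\chi(a)\overline{\chi(a')}$ and $\psi=\chi(a)\chi(a')$. For fixed $L$,*
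$$V(h)=V_1(h)+2\operatorname{Re}\int_0^1(1-t)\,E\big[\langle\varphi,\mathcal A(a\bar a')\rangle+\langle\psi,\mathcal B(aa')\rangle\big]dt+o(1). \tag{12}$$

### B. The four steps

We work along the subsequence of the theorem. In Steps 1–3, $y_0=x$ is deterministic and $X=\sqrt K(x^*Qx-b_K)$.

Let $v_*$ be the largest $v\ge0$ for which $e^{vu^2/2}\hat\nu(u)$ is a characteristic function. The set of such $v$ is an interval. It is closed by Lévy's continuity theorem, and bounded because $\hat\nu$ does not vanish near $0$. We must show that $v_*\ge\theta^2$.

#### Step 1: Uniform integrability

Apply Lemma 3 with $v=x$, $b=b_K$, $r=R/\sqrt K$ and $\epsilon=L/K$. Since $X$ is tight and $x^*Qx$ is bounded, $Ed^2\to0$. Thus
$$\omega(L)\le C\Big[J^{-1}+\sup_K\mathbb P(|X|>R)+J\big(RL^{-1/2}+L^{-1}\big)\Big].$$
Let $L\to\infty$, and then $R,J\to\infty$. This proves (U), so $x$ is regular.

Next take $v=\tilde y$ and $b=\tilde y^*T\tilde y$. By A3, A4 and (7), $Ed^2\to0$. In Lemma 3, let $K\to\infty$, then $r\to0$, then $J\to\infty$. We obtain $\sum_kE\delta_k1_{\{\delta_k>\epsilon\}}\to0$ for each $\epsilon>0$.

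Since $\delta_k\le C$ and $\sum_kE\delta_k\le C$, this gives (R1). Condition (R2) follows by integrating over $\tilde y$ first. So $\tilde y$ is regular as well.

#### Step 2: Extraction of a Gaussian factor

We prove that, for each $L$ and with $C$ independent of $L$,
$$\limsup_KV(h)\le v_*+C\omega(L). \tag{13}$$

Reveal the interferers in some order. Let $\phi_k$ be the increment of the conditional expectation of $h_k$ when $y_k$ is revealed. The average of $K^{-1}\sum_kE\phi_k^2$ over all orders is $V(h)$, because $k$ comes last in a set $I\ni k$ with probability $1/|I|$. Choose an order for which this sum is at least $V(h)$, and relabel it as $1,\dots,K$.

We have $|\phi_k|\le2L$ and $E_k\phi_k=0$. Also $\phi_k\ge-C$ uniformly in $L$, because $h_k\ge0$ and $E_kh_k\le C$. Set
$$G_k=E_k\big(2\kappa_k\phi_k|a_k|^2-\phi_k^2\big),$$
which is bounded for fixed $L$. Since $E\phi_kh_k=E\phi_k^2$,
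$$EG_k=E\phi_k^2+2E\phi_k\big(\kappa_k|a_k|^2-h_k\big)\ge E\phi_k^2-CE|a_k|^21_{\{|a_k|^2>L\}}. \tag{14}$$

We claim that
$$K^{-1}\sum_kE|G_k-EG_k|\to0. \tag{15}$$
Replace $|a_k|^2$ in the definition of $G_k$ by $\Gamma_{L'}(a_k)$. In the limit, this changes the left side of (15) by at most $CL\omega(L')$.

The modified $G_k$ is the conditional expectation of $\Psi_k(Q_kx,Q_k'x,Q_k''x)$ given the original system. Here the two primed systems independently resample the users after $k$, and
$$\Psi_k(u,u',u'')=\kappa_k^2\operatorname{Cov}_{y\sim\mu_k}\Big(\Gamma_L(\sqrt Ky^*u'),\ 2\Gamma_{L'}(\sqrt Ky^*u)-\Gamma_L(\sqrt Ky^*u'')\Big).$$
By (6), the first two derivatives of $\Psi_k$ are bounded in terms of $L$ and $L'$. By (7), we may replace $Q_k$ by $Q$ in all three arguments. Lemma 4(1) then shows that the variance tends to zero, uniformly in $k$. Letting $L'\to\infty$ proves (15).

Now fix $u\in\mathbb R$, and put
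$$Z_k=\frac1{\sqrt K}\sum_{j\le k}\phi_j,\qquad F_k=Ee^{iu(X+Z_k)},\qquad X_k=X+\frac{f_k}{\sqrt K}.$$
Neither $X_k$ nor $Z_{k-1}$ depends on $y_k$. Taylor's formula gives
$$e^{-iuf_k/\sqrt K}\big(e^{iu\phi_k/\sqrt K}-1\big)=\frac{iu\phi_k}{\sqrt K}+\frac{u^2}{2K}(2\phi_kf_k-\phi_k^2)+O\Big(\frac{1+f_k}K\min\Big(1,\frac{1+f_k}{\sqrt K}\Big)\Big),$$
with a constant depending on $u$ and $L$. By (U), the expected remainders sum to $o(1)$. By (R2) and A4, we may replace $f_k$ by $\kappa_k|a_k|^2$ in the second term.

Multiply by $e^{iu(X_k+Z_{k-1})}$ and integrate over $y_k$ first. Using (15) and $E|X_k-X|\le C/\sqrt K$, we get
$$F_k=\Big(1+\frac{u^2EG_k}{2K}\Big)F_{k-1}+e_k,\qquad\sum_k|e_k|\to0 .$$
With $\bar G=K^{-1}\sum_kEG_k$, it follows that
$$Ee^{iu(X+Z_K)}=e^{\bar Gu^2/2}\,Ee^{iuX}+o(1).$$
By Lévy's continuity theorem, every limit point of $\bar G$ is at most $v_*$. Together with (14), this proves (13).

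#### Step 3: Lower bound on the variance of the factor

Let $\Lambda_K$ be the image of $dt\otimes\mathbb P\otimes m$ under $(|a|^2,|a'|^2)$. These measures have bounded masses and bounded first moments. So we may assume that they converge weakly to a measure $\Lambda$.

By (8), (7) and the bound $E_kh_k\le C$,
$$V(h)\ge\int\gamma_L(r)\gamma_L(r')\,d\Lambda_K-C-o(1),$$
with $C$ independent of $L$. Now (13) and Fatou's lemma give
$$\int rr'\,d\Lambda<\infty. \tag{16}$$

Both $|\varphi|$ and $|\psi|$ are at most $\min(2L,|aa'|)$. Moreover,
$$|a\bar a'-\varphi|=|aa'-\psi|\le|aa'|\,1_{\{\max(|a|^2,|a'|^2)>L\}}. \tag{17}$$

In (12), replace $a\bar a'$ by $\varphi$ and $aa'$ by $\psi$. To bound the error, split (17) according to whether the maximum exceeds a level $L'>L$.

- Above $L'$, use the $L^1$ bounds on $\mathcal A$ and $\mathcal B$ with $|\varphi|,|\psi|\le2L$. By (U), the limit superior of this part tends to zero as $L'\to\infty$.
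- Below $L'$, use the $L^2$ bounds. By the portmanteau theorem, the limit superior of this part is at most
$$C\Big(\int rr'\,d\Lambda\Big)^{1/2}\Big(\int rr'1_{\{\max(r,r')\ge L\}}\,d\Lambda\Big)^{1/2}.$$

By (16), the last expression tends to zero as $L\to\infty$. Write $o_L(1)$ for such terms. Since $V_1(h)\ge0$ and $\langle\psi,\mathcal B\psi\rangle\ge0$,
$$V(h)\ge2\int_0^1(1-t)E\langle\varphi,\mathcal A\varphi\rangle\,dt-o_L(1)-o(1).$$

Because $\mathcal A$ is nonnegative,
$$\langle\varphi,\mathcal A\varphi\rangle\ge2\operatorname{Re}\langle\mathcal As_t,\varphi\rangle-\langle\mathcal As_t,s_t\rangle .$$
By (11), we may replace $\mathcal As_t$ by $q_t$. By (17) and (U), we may then replace $\varphi$ by $a\bar a'$ at a cost $o_L(1)$. Finally, (11) gives
$$E\langle q_t,a\bar a'\rangle=E\langle q_t,P(a\bar a')\rangle=\langle q_t,s_t\rangle+o(1).$$
Identity (4) now yields $\liminf_KV(h)\ge\theta^2-o_L(1)$. Comparing with (13) and letting $L\to\infty$ gives $v_*\ge\theta^2$.

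#### Step 4: A random signature for user 0

Let $\mathcal G$ be the set of laws of the form $\mathcal N(0,\theta^2)*\pi$. It is convex and weakly closed. Let $\nu_K(x)$ be the law of $\sqrt K(x^*Qx-b_K)$.

The mixtures $E\nu_K(y_0)$ are tight. By Markov's inequality, for each $\epsilon>0$ there is a weakly compact set $\mathcal C$ of laws such that $\mathbb P(\nu_K(y_0)\in\mathcal C)\ge1-\epsilon$ for all $K$.

Steps 1–3 and compactness show that the bounded Lipschitz distance from $\nu_K(x)$ to $\mathcal G$ tends to zero, uniformly over those $x$ that satisfy A3 and have $\nu_K(x)\in\mathcal C$. Distance to $\mathcal G$ is a bounded convex function. Hence the distance from $E\nu_K(y_0)$ to $\mathcal G$ tends to zero, and $\nu\in\mathcal G$. ∎

## VI. Proofs of Theorems 2 and 3

### A. A sufficient condition for optimality

Consider the following conditions, required for all $k\ge1$ and all matrices $B$.

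- (C1) $E|y_k^*By_k-K^{-1}\operatorname{tr}D_kB|^2\le C\|B\|_F^2/K^2$.
- (C2) $E|y_k^{\mathsf T}By_k|^2\le\epsilon_K\|B\|_F^2/K$, where $\epsilon_K\to0$.
- (C3) $\max_k\operatorname{Var}(K|y_k^*Tx|^2)\to0$.

**Proposition 1.** *Assume A1–A3 with $y_0=x$ deterministic, and (C1)–(C3). Then A4 holds, $K\operatorname{Var}\beta_K-\theta_K^2\to0$, and $\sqrt K(\beta_K-E\beta_K)/\theta_K\Rightarrow\mathcal N(0,1)$.*

*Proof.* **Assumption A4.** For a bounded diagonal matrix $D$,
$$\operatorname{tr}DQ=\operatorname{tr}DQ_k-\frac{y_k^*Q_kDQ_ky_k}{1+y_k^*Q_ky_k}.$$
So redrawing $y_k$ from any law satisfying A2 and (C1) changes $K^{-1}\operatorname{tr}DQ$ by $O(K^{-3/2})$ in $L^2$. The Efron–Stein inequality gives
$$\operatorname{Var}(K^{-1}\operatorname{tr}DQ)=O(K^{-2}). \tag{18}$$
Following Lindeberg, replace the interferers one at a time by signatures with i.i.d. uniform phases. With (2), this gives $\max_jE|K^{-1}\operatorname{tr}D_j(Q-T)|\to0$. Now (C1) yields A4.

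Taking $B=vv^*$ in (C1) gives
$$E|y_k^*v|^4\le C\|v\|^4/K^2. \tag{19}$$
Hence (U) holds, and both $x$ and $\tilde y$ are regular.

**The term $V_1(f)$.** By the Efron–Stein inequality and (19), the covariance matrix of $Q_kx$ has norm at most $C/K$. By Lemma 4(2) and (7), $\|EQ_kx-Tx\|\to0$. Therefore
$$\|E[Q_kxx^*Q_k]-Txx^*T\|_F\to0$$
uniformly in $k$. By (C1) and (C3), the variables $H_k=E[|a_k|^2\mid y_k]$ satisfy $\max_k\operatorname{Var}H_k\to0$.

Put $e_k=E[f_k\mid y_k]-\kappa_kH_k$. Then $|e_k|\le H_k$, and $K^{-1}\sum_kE|e_k|\to0$ by (R2). Since
$$Ee_k^2\le E|e_k|H_k\le CE|e_k|+C(\operatorname{Var}H_k)^{1/2},$$
we obtain $V_1(f)\to0$.

**The remaining terms.** Under (19), formula (12) holds without truncation, that is, with $h=f$, $\varphi=a\bar a'$ and $\psi=aa'$. This is checked at the end of Appendix E. By (19), these two functions are bounded in $L^2(m)$.

For $\xi\in L^2(m)$, we have $\mathcal A\xi(y)=y^*QB_1Q'y$ and $\mathcal B\xi(y)=y^*QB_2Q'^{\mathsf T}\bar y$, where
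$$B_1=K\int\xi(z)zz^*dm,\qquad B_2=K\int\xi(z)zz^{\mathsf T}dm .$$
The kernel $K|y^*z|^2$ is bounded on $L^2(m)$, so $\|B_i\|_F^2\le CK\|\xi\|^2$. Conditions (C1) and (C2) then give
$$\|(1-P)\mathcal A\|^2\le C/K,\qquad\|\mathcal B\|^2\le C\epsilon_K .$$
We may therefore drop $\mathcal B$ from (12) and replace $\mathcal A$ by $P\mathcal AP$. Now (11), (4) and (10) give $K\operatorname{Var}\beta_K=\theta_K^2+o(1)$.

**The limit law.** Consider a subsequence along which $\theta_K\to\theta$ and $\sqrt K(\beta_K-E\beta_K)$ converges in distribution. The limit has mean zero and variance at most $\theta^2$. By Theorem 1, it equals $\mathcal N(0,\theta^2)*\pi$. So $\pi$ is the point mass at $0$. ∎

### B. Proof of Theorem 2(1)

Take $x_n=\sigma_{n0}/\sqrt K$. We construct $y_k=K^{-1/2}D_k^{1/2}w$ independently for each $k$. Put $c_n=\sigma_{n0}\sigma_{nk}T_{nn}$, so that
$$K|y_k^*Tx|^2=K^{-1}\Big|\sum_nc_nw_n\Big|^2 .$$
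The idea is to build this sum from steps taken at right angles.

Partition the chips into $O(\sqrt N)$ groups $I_j$, each of size $O(\sqrt N)$. Let $u_n$ be i.i.d. uniform on the circle, let $\varepsilon_j$ be independent fair signs, and put $U_j=\sum_{n\in I_j}c_nu_n$.

Start from $Z_0=0$. Given $Z_{j-1}$ and $U_j$, choose measurably a complex number $\zeta_j$ of modulus one with $\operatorname{Re}(\bar Z_{j-1}\zeta_jU_j)=0$. Then set
$$w_n=\varepsilon_j\zeta_ju_n\quad(n\in I_j),\qquad Z_j=Z_{j-1}+\varepsilon_j\zeta_jU_j .$$

Within a group, $w_n\bar w_{n'}=u_n\bar u_{n'}$. Between groups, the later sign makes the correlation vanish. Thus $Eww^*=I$, and A2 and A3 hold.

By Pythagoras' theorem, $|\sum_nc_nw_n|^2=\sum_j|U_j|^2$. The summands are independent, so the variance is $O(N^{3/2})$. This proves (C3).

In $w^*Bw$ and $w^{\mathsf T}Bw$, the terms joining different groups form martingales indexed by the later group. The rotation $\varepsilon_j\zeta_j$ does not change the modulus of a linear form in group $j$. So these terms have second moment $O(\|B\|_F^2)$.

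The terms of $w^*Bw-\operatorname{tr}B$ within groups are the same as for $u$, which proves (C1). The terms of $w^{\mathsf T}Bw$ within groups have second moment $O(\sqrt N\|B\|_F^2)$, by Cauchy–Schwarz over the groups. This proves (C2), and Proposition 1 applies. ∎

### C. Proof of Theorem 2(2)

Modulo an odd prime, the sum of two numbers and the sum of their squares determine the unordered pair. Hence the chirp codebook satisfies $Eww^*=I$ and
$$Ew_{n_1}w_{n_2}\bar w_{n_3}\bar w_{n_4}=1_{\{\{n_1,n_2\}=\{n_3,n_4\}\}}. \tag{20}$$
This implies (C1) and (C2). It also gives
$$\operatorname{Var}(\beta_K\mid Q)=\frac{p_0^2}{N^2}\sum_{n\ne n'}|Q_{nn'}|^2. \tag{21}$$
By (18) and (21), $\operatorname{Var}\beta_K=O(1/K)$. Lemma 1 then gives $E\beta_K-\bar\beta_K=O(1/K)$.

The law of $w$ is the Haar measure of a compact group under entrywise multiplication. Multiply all signatures entrywise by the conjugate chips of user $0$. This leaves $\beta_K$ and the law of the interferers unchanged. So we may assume that all chips of user $0$ equal one.

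Redraw each interferer having $A=0$ from the law conditioned on $A\ne0$, and call the resulting SINR $\tilde\beta_K$. The set $I$ of redrawn users satisfies $E|I|=K/N_0=O(1)$. Given any value of $A$, we still have $Eww^*=I$. Applying (7) to both systems, conditionally on $I$, gives
$$E|\beta_K-\tilde\beta_K|=O(1/K).$$

The conditioned law has density at most $2$ with respect to the original law, so it satisfies (C1) and (C2). For $A\ne0$, the Gauss sum $\sum_{n\le N_0}w_n$ has modulus $\sqrt{N_0}$. The sum of the other chips is $o(\sqrt N)$ in $L^4$. This proves (C3). Proposition 1 applies to $\tilde\beta_K$, and the result follows. ∎

### D. Proof of Theorem 3

We may restrict attention to a subsequence on which $K\operatorname{Var}\beta_K$ is bounded. Lemma 1 then gives A4 and $v_0^*Qv_0-\tau\to0$ in $L^2$. By the argument used for $\tilde y$ in Step 1, $v_0$ is a regular probe.

Write $R=Q_k$, $R'=Q_k'$ and $r_t=\tau^2/(1-t\lambda)$. Let $v$ be a fresh draw from the codebook. Apply Lemma 4(3) with an index $j$ such that $p_j\ge c$, and use (7). Up to errors that vanish in $L^1$, uniformly in $k$ and $t$,
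$$v^*Rv\approx v^*R'v\approx\tau,\qquad v^*R^2v\approx v^*R'^2v\approx r_1,\qquad v^*RR'v\approx r_t. \tag{22}$$
Averaging over $v$ gives the same statements for the normalized traces.

Apply (8) and (10) conditionally on $y_0$:
$$K\operatorname{Var}\beta_K\ge\int_0^1\frac1K\sum_k\Big(E[f_kf_k'\mid k\text{ kept}]-E\big[E_kf_k\,(E_kf_k)'\big]\Big)dt. \tag{23}$$
Here $f_k=Kp_0p_k|v_0^*Rv_k|^2/(1+p_kv_k^*Rv_k)$. Put $c_k=(K/N)p_0p_k\kappa_k$.

The variable $E_kf_k$ is bounded. Integrating over $v_0$ first shows that it differs from $c_kv_0^*R^2v_0$ by $o(1)$ in $L^1$. So the subtracted term in (23) is $c_k^2r_1^2+o(1)$.

For the other term, fix $\epsilon>0$ and condition on $R,R'$. Let $\mathcal E$ be the set of $v$ with $\max(v^*Rv,v^*R'v)\le\tau+\epsilon$. On the symmetric subspace of $\mathbb C^N\otimes\mathbb C^N$, define the nonnegative operators
$$H=E_v\big[1_{\mathcal E}(v)\,(vv^*)^{\otimes2}\big],\qquad U=\tfrac12(R\otimes R'+R'\otimes R).$$
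Cauchy–Schwarz, applied to $U^{1/2}HU^{1/2}$ and $U$, gives the weighted Welch bound
$$E_{v_0,v_k}|v_0^*Rv_k|^2|v_0^*R'v_k|^2\ge\operatorname{tr}(HUHU)\ge\frac{(\operatorname{tr}HU^2)^2}{\operatorname{tr}U^2}.$$
By (22), with errors that vanish in probability,
$$\operatorname{tr}HU^2=\tfrac12E_v1_{\mathcal E}\big(\|Rv\|^2\|R'v\|^2+|v^*RR'v|^2\big)=\tfrac12(r_1^2+r_t^2)+o(1),$$
$$\frac{\operatorname{tr}U^2}{N^2}=\frac{\operatorname{tr}R^2\operatorname{tr}R'^2+(\operatorname{tr}RR')^2}{4N^2}+O(N^{-1})=\tfrac14(r_1^2+r_t^2)+o(1).$$
On $\mathcal E$, the denominators of $f_k$ and $f_k'$ are at most $1+p_k(\tau+\epsilon)$. The bound $\operatorname{tr}(HUHU)$ counts only pairs in $\mathcal E$, so
$$E[f_kf_k'\mid k\text{ kept}]\ge c_k^2(r_1^2+r_t^2)-C\epsilon-o(1).$$
Insert this in (23) and let $\epsilon\to0$. The lower bound follows from
$$\frac1K\sum_kc_k^2\int_0^1r_t^2\,dt=\frac KN\,\frac{p_0^2\lambda}{\tau^2}\cdot\frac{\tau^4}{1-\lambda}=\Theta_K^2 .$$

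Both ensembles named in the theorem satisfy (20). For them, (18), (21) and $\sum_nQ_{nn}^2\ge(\operatorname{tr}Q)^2/N$ give
$$K\operatorname{Var}\beta_K\le\frac KNp_0^2(r_1-\tau^2)+o(1)=\Theta_K^2+o(1).\qquad∎$$

## Appendix

### A. Proof of Lemma 1

Put $u=E\beta_K/p_0=N^{-1}E\operatorname{tr}Q$ and $\epsilon=\operatorname{Var}\beta_K+1/K$. The variable $\eta_k$ has the law of $p_kv_0^*Q_kv_0$. By (7),
$$|E\eta_k-p_ku|\le C/K,\qquad E(\eta_k-p_ku)^2\le C\epsilon .$$
Take expectations in the identity
$$1=\frac\rho N\operatorname{tr}Q+\frac1N\sum_k\frac{\eta_k}{1+\eta_k},$$
and expand each summand to second order around $p_ku$. This shows that $u$ satisfies (3) up to $O(\epsilon)$. The left side of (3) has derivative at least $\rho$, so $|u-\tau|\le C\epsilon$. Both bounds follow. ∎

### B. Proof of Lemma 2

Let $e_k=1+\bar\eta_k\in[1,C]$. By (1),
$$(Me)_k=K^{-1}\operatorname{tr}D_kT^2(T^{-1}-\rho I)\le\bar\eta_k\le(1-c)e_k .$$
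So $M^n$ has nonnegative entries and row sums at most $C(1-c)^n$. This proves the first assertion and the bound $\Theta_K^2\le C$.

Since $S$ is a Gram matrix, $M$ is self-adjoint and nonnegative for $\langle\cdot,\cdot\rangle$. By (1), $T\ge cI$, so A1 gives $\langle g,g\rangle\ge c$. With $B=K^{-1}\sum_k\kappa_k^2g_kD_k$,
$$\langle g,g\rangle=K^{-1}\operatorname{tr}D_0BT^2,\qquad\langle g,Mg\rangle=K^{-1}\operatorname{tr}B^2T^2 .$$
Cauchy–Schwarz gives $\theta_K^2\ge\langle g,Mg\rangle\ge c\langle g,g\rangle^2$.

Finally, $\langle q_t,s_t\rangle=\langle g,M(I-tM)^{-3}g\rangle$. Identity (4) follows from
$$\int_0^1\frac{2(1-t)\lambda}{(1-t\lambda)^3}\,dt=\frac\lambda{1-\lambda},\qquad0\le\lambda<1.\qquad∎$$

### C. Proof of Lemma 3

Since $Q_ky_k=(1+\eta_k)Qy_k$, we have $\sum_k\delta_k\le C$ surely. So the event $\{d>r\}$ contributes at most $C\,\mathbb P(d>r)$.

Split the interferers into $J$ blocks of size at most $2K/J$. For $k$ in a block $I$, put $\hat\delta_k=|y_k^*Q_Iv|^2$. On the event $\{\hat\delta_k\le\delta_k/2\}$,
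$$\delta_k\le C|y_k^*(Q_I-Q_k)v|^2 .$$
By (6) and (7), these events contribute at most $C/J$ in total.

Now fix a block $I$ and a scale $s>0$. Given $v$ and the users outside $I$, the indicators $\xi_k=1_{\{\hat\delta_k>s/2\}}$, $k\in I$, are independent. Their conditional means satisfy $\bar\xi_k\le C/(Ks)$. So $Z=\sum_{k\in I}(\xi_k-\bar\xi_k)$ satisfies $EZ^2\le C/s$.

Let $F$ and $F_k$ be $v^*Qv-b$ and $v^*Q_kv-b$, each clipped to $[-r-s,r+s]$. Then $0\le F_k-F\le\delta_k$. Since $F_k$ does not depend on $y_k$, we have $E(\xi_k-\bar\xi_k)F_k=0$. Therefore
$$\sum_{k\in I}E\xi_k(F_k-F)=-EZF+\sum_{k\in I}E\bar\xi_k(F_k-F)\le\frac C{\sqrt s}\Big(r+\min\big(s,(Ed^2)^{1/2}\big)\Big)+\frac C{Ks}.$$

On the event $\{d\le r,\ s<\delta_k\le2s,\ \hat\delta_k>\delta_k/2\}$, we have $\xi_k=1$ and
$$F_k-F\ge\min\big(s,\ \delta_k/(1+\eta_k)\big)\ge c\,\delta_k .$$
Summing over $s=2^j\epsilon$, $j\ge0$, and over the $J$ blocks gives the remaining terms of the bound. ∎

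### D. Proof of Lemma 4

**Part 1.** We may take $\Psi$ real. Expand it around $(Q_kv,Q_k'v,Q_k''v)$ using (6). The effect of the $k$-th triple is bounded by three terms, one for each system, of the form
$$C|y_k^*Q_kv|\big(|y_k^*Q_k\nabla_k|+|y_k^*Q_kv|\big).$$
Here $\nabla_k$ is a partial gradient, which is bounded and independent of the $k$-th triple. The bracket is bounded and has second moment $O(1/K)$. By the Efron–Stein and Cauchy–Schwarz inequalities,
$$E\operatorname{Var}(\Psi\mid v)\le C\Big(\sum_kE|y_k^*Q_kv|^4\Big)^{1/2}\to0 .$$

**Part 2.** By part 1, it suffices to compute means conditionally on $v$. The resolvent identity gives
$$v^*(Q-T)=\sum_k\Big(\frac{\kappa_k}Kv^*QD_k-\frac{v^*Q_ky_ky_k^*}{1+\eta_k}\Big)T. \tag{24}$$
Multiply the $k$-th summand by any bounded vector $w_k$ not depending on user $k$.

Replacing $Q$ by $Q_k$ costs $o(1)$ in total, by (7). Replacing $1/(1+\eta_k)$ by $\kappa_k$ costs $o(1)$, by Cauchy–Schwarz, (6), (R2) and A4. After both replacements, each summand has conditional mean zero by A2. The choice $w_k=w$ proves part 2.

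In the applications of part 3, we also need part 2 for $\tilde y$. This probe is regular under A4 alone, as shown in Step 1. Taking $w=D_jT\tilde y$ and using (7) and A3, we obtain, uniformly in $j$,
$$K^{-1}\sum_kE|y_k^*TD_jQ_ky_k-KS_{jk}|\to0. \tag{25}$$

**Part 3.** Put $u_j=E[v^*QD_jQ'v\mid v]$. Multiply (24) by $D_jQ'v$, and expand $Q'$ around $Q_k'$ in the $k$-th summand.

The terms containing $w_k=D_jQ_k'v$ vanish as in part 2. The correction to the terms containing $\kappa_kD_k/K$ is $o(1)$ by (7). Part 2 also gives $v^*TD_jQ'v=g_j(v)+o(1)$ in $L^1$. What remains is
$$\sum_k(v^*Q_ky_k)\,\xi_k\,(y_k'^*Q_k'v),\qquad\xi_k=\frac{y_k^*TD_jQ_k'y_k'}{(1+\eta_k)(1+\eta_k')}.$$

Given that $k$ is resampled, $\xi_k$ has second moment $O(1/K)$. Given that it is kept, (25) and A4 apply. Hence the bounded errors
$$\xi_k-1_{\{k\text{ kept}\}}\,K\kappa_k^2S_{jk}$$
tend to zero in $L^1$ on average over $k$. By (R2) and Cauchy–Schwarz, they can be discarded.

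Integrating over user $k$ and using (7), we obtain
$$u=g(v)+tMu+e,\qquad\max_jE|e_j|\to0 .$$
Lemma 2 and part 1 finish the proof. The argument applies to arbitrary sequences $j_K$ and $t_K$, which gives the uniformity. ∎

### E. Proof of Lemma 5

Constants in this proof may depend on $L$. Call an array $e_{kl}$ *negligible* if $K^{-1}\sum_{k\ne l}E|e_{kl}|^2\to0$. For $k\ne l$ and $j\in\{k,l\}$, put
$$R=Q_{\{k,l\}},\qquad\alpha_j=\sqrt Ky_j^*Rx,\qquad\zeta_j=y_j^*Ry_j,\qquad c_{kl}=y_k^*Ry_l .$$
Then
$$a_k=\alpha_k-\frac{c_{kl}\alpha_l}{1+\zeta_l},\qquad\eta_k=\zeta_k-\frac{|c_{kl}|^2}{1+\zeta_l}. \tag{26}$$
Let $\tilde y_k$ be a fresh copy of $y_k$. The variable $\tilde y_k^*(R-Q_l)y_l$ is bounded and has second moment $O(K^{-2})$. So (R1) for $\tilde y$ gives
$$K^{-1}\sum_{k\ne l}E|c_{kl}|^4\to0. \tag{27}$$

**Linearization.** Put $G_{kl}=\overline{\chi(\alpha_k)}\,c_{kl}\,\alpha_l$, and note that $E|G_{kl}|^2\le C/K$. By Taylor's formula,
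$$\Gamma_L(a_k)=\Gamma_L(\alpha_k)-\frac{2\operatorname{Re}G_{kl}}{1+\zeta_l}+e_{kl},$$
where $|e_{kl}|\le C\min(|c_{kl}\alpha_l|,|c_{kl}\alpha_l|^2)$. For every $L'$,
$$|e_{kl}|^2\le C\big(L'^2|c_{kl}|^4+|c_{kl}|^2|\alpha_l|^21_{\{|\alpha_l|^2>L'\}}\big).$$
This array is negligible by (27), the bound $E_k|c_{kl}|^2\le C/K$, and (U). The same bound, with (U) and A4, lets us replace $1/(1+\zeta_l)$ by $\kappa_l$.

**Centering.** We have
$$E_lG_{kl}=K^{-1/2}\,\overline{\chi(\alpha_k)}\,y_k^*RD_lRx,$$
which has second moment $O(K^{-2})$. Also $E_kG_{kl}=(w^*Ry_l)\alpha_l$, where $w=E_k[\chi(\alpha_k)y_k]$ has norm $O(K^{-1/2})$ by (6). Thus
$$E|E_kG_{kl}|^2\le\frac{CL'}{K^2}+\frac CKE|\alpha_l|^21_{\{|\alpha_l|^2>L'\}} .$$
Both arrays are negligible. Since $\partial_l\Gamma_L(\alpha_k)=0$, we conclude that
$$\partial_k\partial_lh_k+2\kappa_k\kappa_l\operatorname{Re}G_{kl}\quad\text{is negligible.} \tag{28}$$

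**Restoring the two users.** The pair $(y_k,y_l)$ is independent of $(R,R')$. We may therefore replace it in $G_{kl}$ and $G_{kl}'$ by a fresh pair $(y,z)\sim\mu_k\otimes\mu_l$. Then replace $R$ by $Q$ in the three factors of $G_{kl}$, from left to right.

For the first factor, condition on $(y,z,R)$. Since $\chi$ is bounded and Lipschitz, (7) bounds its mean squared change by $CK^{-1/2}$. So the product changes by $O(K^{-3/2})$ in mean square. For each of the other two factors, (6) and (7) give $O(K^{-2})$. These errors are negligible, and the same holds in the primed system.

Insert the result in (9), and add the terms $k=l$, which contribute $O(1/K)$. Finally use
$$4\operatorname{Re}G\operatorname{Re}G'=2\operatorname{Re}(G\bar G')+2\operatorname{Re}(GG').$$
The two products give the kernels $\mathcal A$ and $\mathcal B$ respectively. This proves (12).

**The untruncated version.** Assume (19), and take $\chi(a)=a$. By (26),
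$$f_k=\frac{|\alpha_k|^2}{1+\zeta_k}-\frac{2\operatorname{Re}G_{kl}}{(1+\zeta_k)(1+\zeta_l)}+O\big(|c_{kl}|^2(|\alpha_k|^2+|\alpha_l|^2)\big).$$
The first term does not depend on $y_l$, and the remainder has second moment $O(K^{-2})$.

By (19), $E_k|\alpha_kc_{kl}|^2\le C/K$ and $E_l|\alpha_lc_{kl}|^2\le C/K$. With A4, these bounds let us replace the denominators by $1/(\kappa_k\kappa_l)$. Both centering terms have second moment $O(K^{-2})$, by the formula for $E_lG_{kl}$ and symmetry. So (28) holds for $f$.

Finally, replace $R$ by $Q$ in the middle factor first, and then in the outer factors. By (7) and (19), each error has second moment $O(K^{-2})$. This gives (12) without truncation. ∎
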